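# Sharp storage bounds for Lyapunov functions under a small-gain condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$-dimensional systems that satisfy a small-gain condition with subsystems of dimension at most $d$, Grüne approximated a normalized Lyapunov function to accuracy $\varepsilon$ with $O(n^{d+1}\varepsilon^{-d})$ neurons. We prove matching worst-case lower bounds that apply to every Lyapunov function. Fix $d$, let $\varepsilon$ be a guaranteed rate of decrease of the normalized function away from the origin, and let $n$ be large and $2^{-cn}\le\varepsilon\le c$ for a small $c=c(d)$. Then $\Theta(n^{d+1}\varepsilon^{-d})$ bits are necessary and sufficient to store some function that decreases there over unit time intervals. This holds even if the Lipschitz and exponential stability constants are independent of $n$ and $\varepsilon$. For $d\ge2$, networks of fixed depth with real weights and a piecewise polynomial or rational activation need the same size, up to a factor $\log^2(n/\varepsilon)$. For exponentially small $\varepsilon$ we obtain uniformly stable small-gain systems with scalar subsystems whose ReLU or tanh Lyapunov networks have exponential size at every depth.

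## 1. Introduction

A numerical method for Lyapunov functions must be able to store its result, and in high dimensions this alone is an obstacle. Grüne (2020) observed that small-gain theory helps. It yields a Lyapunov function that is a sum of functions of at most $d$ variables, and after normalization this sum is approximated to accuracy $\varepsilon$ by $O(n^{d+1}\varepsilon^{-d})$ neurons. Upper bounds under related structural assumptions were given by Grüne (2021), Kang and Gong (2020) and Sperl et al. (2025).

There are two reasons to suspect that this bound is wasteful. It approximates one particular Lyapunov function, although any other would do. It also treats the subsystems separately and gives each an error budget $\varepsilon/n$, although a network could mix them. The classical lower bounds, by entropy (Kolmogorov and Tikhomirov, 1959) or by VC dimension (Maiorov and Ratsaby, 1999; Yarotsky, 2017), concern a prescribed target function and do not exclude such savings.

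We show that, in the worst case, neither freedom helps. Fix $d$ and assume that the normalized small-gain Lyapunov function decreases at rate at least $\varepsilon$ away from the origin. Let $n$ be large and $\varepsilon$ small, in the range (4) below. Then the following holds, even for systems whose Lipschitz and exponential stability constants depend only on $d$.

- Every storage format that contains a Lyapunov function for each such system needs $\Omega(n^{d+1}\varepsilon^{-d})$ bits. This is attained if decrease is only required over unit time intervals away from the origin (Theorem 5.3).
- For $d\ge2$, networks of fixed depth with unrestricted real weights and a piecewise polynomial or rational activation need size $\Omega(n^{d+1}\varepsilon^{-d}/\log^2(n/\varepsilon))$ (Corollary 5.5).
- With scalar subsystems and exponentially small $\varepsilon$, the standard activations listed in Theorem 4.1 need exponential size at every depth (Corollary 5.6). Thus the small-gain condition does not remove the curse of dimensionality unless its margin is controlled.

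Lower bounds for all Lyapunov functions of a given type are known in other settings. Ahmadi and Jungers (2016) treat switched linear systems. Zhao et al. (2026) bound the degree of polynomial and rational Lyapunov functions in fixed dimension. Like the latter, we use solution pieces that run in opposite directions to force opposite orderings of function values. To our knowledge, no lower bound matching Grüne's estimate was known.

Real weights cause the main difficulty. Our systems force exponentially many comparisons, and counting sign patterns then loses a factor $n$. We recover this factor by a variational argument over product measures. In the language of Alon et al. (2021), this step bounds the VC dimension of the disambiguations of a partial concept class. Bourneuf et al. (2026) prove unboundedness of that dimension for the related Gap-Hamming class, whereas we need the precise order for a different class.

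## 2. Problem formulation

We study
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is Lipschitz and the origin is globally asymptotically stable. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and set
$$K=[-1,1]^n,\qquad K_0=\{x\in K:\|x\|\ge1/2\}.$$

**Definition 2.1.** A function $W:K\to\mathbb R$ is *decreasing* for $f$ if $W(x(1))<W(x(0))$ for every solution of (1) with $x([0,1])\subset K_0$. A set $\mathcal W$ of functions *serves* a class of systems if it contains a decreasing function for each member of the class.

Every Lyapunov function on $K$ is decreasing, whatever its smoothness, scaling or rate of decrease. Moreover, if $DV(x)f(x)\le-\varepsilon$ on $K_0$ and $|W-V|\le\varepsilon/3$ on $K$, then $W$ is decreasing. This is the use of uniform approximations proposed by Grüne (2020, Section 6(vii)).

We think of $\mathcal W$ as a storage format, such as all functions decodable from a given number of bits or all networks of a given size. The stored function is evaluated without access to $f$. Our goal is to determine how large $\mathcal W$ must be.

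## 3. Small-gain conditions and Lyapunov functions

Split $x$ into blocks $z_i\in\mathbb R^{d_i}$ of consecutive coordinates, and split $f$ accordingly. Suppose that there are proper positive definite $C^1$-functions $V_i$ and gains $\gamma_{ij}\in\mathcal K_\infty$ with
$$DV_i(z_i)f_i(x)\le-V_i(z_i)+\sum_{j\ne i}\gamma_{ij}(V_j(z_j))\qquad\text{for all }x. \tag{2}$$
The *small-gain condition* asks for bounded continuous positive definite functions $\eta_i$ with $\int_0^\infty\eta_i=\infty$ such that
$$\sum_i\eta_i(r_i)\Big(-r_i+\sum_{j\ne i}\gamma_{ij}(r_j)\Big)<0\qquad\text{for all }r\ge0,\ r\ne0. \tag{3}$$
This is the condition of Dashkovskiy et al. (2011) and Grüne (2020), with all dissipation rates equal to the identity. Specializing the rates only strengthens our lower bounds. The associated Lyapunov function is
$$V(x)=\sum_i\widehat V_i(z_i),\qquad \widehat V_i(z_i)=\int_0^{V_i(z_i)}\eta_i(r)\,dr.$$
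Indeed, $DV(x)f(x)$ is at most the left side of (3) at $r_i=V_i(z_i)$.

**Definition 3.1.** The class $F(n,d,\varepsilon,\Lambda)$ consists of the maps $f:\mathbb R^n\to\mathbb R^n$ with the following properties.

- **(A1)** Conditions (2) and (3) hold with all $d_i\le d$, and $\sum_k\max_{[-1,1]^{d_i}}|\partial_k\widehat V_i|\le1$ for every $i$.
- **(A2)** $DV(x)f(x)\le-\varepsilon$ on $K_0$.
- **(A3)** The map $f$ is $\Lambda$-Lipschitz for $\|\cdot\|$, and all solutions satisfy $\|x(t)\|\le\Lambda e^{-t}\|x(0)\|$.

The normalization in (A1) is the one in Grüne's proof. The *margin* $\varepsilon$ in (A2) specifies an accuracy at which approximations of $V$ are useful. From now on $d$ is fixed and
$$S:=n^{d+1}\varepsilon^{-d}.$$
The letters $c,C$ denote positive constants that depend only on $d$ and, where one occurs, on the activation function.

**Proposition 3.2.** For $\varepsilon\le1$, the class $F(n,d,\varepsilon,\Lambda)$ is served by a set of at most $2^{CS}$ functions. It is also served by the networks of Grüne (2020, Theorem 5.2) with $CS$ neurons and any nonpolynomial $C^\infty$ activation.

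**Proof.** It suffices to approximate each $\widehat V_i$ to within $\varepsilon/(3n)$. The $1$-Lipschitz functions on $[-1,1]^{d_i}$ that vanish at $0$ have a uniform $\varepsilon'$-net of cardinality $2^{C\varepsilon'^{-d}}$ for $\varepsilon'\le1$ (Kolmogorov and Tikhomirov, 1959). Describing the blocks takes $n$ further bits. The second statement is Grüne's result, whose proof needs no rescaling of $V$ under (A1). ∎

## 4. Deep neural networks

A network with activation $\sigma$ is a directed acyclic graph with $n$ input nodes. Each hidden neuron applies $\sigma$ or the identity to an affine function of its predecessors, and the output is affine. The *size* is the number of nodes and edges. The *depth* is the largest number of hidden neurons on a path. Weights and biases are arbitrary real numbers. The architecture in Proposition 3.2, with $N$ neurons, has depth $2$ and size at most $C(n^2+N)$.

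For any set $\mathcal W$ of functions on $K$, let $D(\mathcal W)$ be the VC dimension of the class of comparisons
$$(x,x')\mapsto\mathbf 1[W(x)>W(x')],\qquad W\in\mathcal W.$$

**Theorem 4.1** (known bounds). Let $\mathcal W$ consist of all networks with activation $\sigma$, size at most $P$ and depth at most $\lambda\ge1$.

(a) If $\sigma$ is piecewise polynomial with finitely many pieces, or rational without real poles, then $D(\mathcal W)\le C\lambda^2P\log P$.

(b) If $\sigma$ is as in (a), the logistic function or $\tanh$, then $D(\mathcal W)\le CP^4$, regardless of $\lambda$.

For a fixed graph these are the bounds of Bartlett et al. (2019), Goldberg and Jerrum (1995) and Anthony and Bartlett (1999, Theorem 8.14), applied to the network $W(x)-W(x')$. In the rational case the sign of this network is that of a polynomial of degree at most $(CP)^{\lambda+1}$. Taking the union over the at most $P^{CP}$ graphs changes only the constant.

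We also use two facts about a class of $\{0,1\}$-valued functions of VC dimension at most $D$. By Sauer's lemma, it has at most $(k+1)^D$ restrictions to any $k$ points. By Haussler (1995), for every probability measure $\nu$ on a finite set and $0<\eta\le1$, it is covered by at most $e(D+1)(2e/\eta)^D$ balls of radius $\eta$ in $L^1(\nu)$.

## 5. Results

Throughout this section we assume
$$n\ge n_0(d),\qquad 2^{-n/(2d(d+4))}\le\varepsilon\le\varepsilon_0(d), \tag{4}$$
with $n_0$ sufficiently large and $\varepsilon_0$ sufficiently small.

### 5.1 A family of small-gain systems

Put
$$m=\Big\lfloor\frac{n-1}{d+4}\Big\rfloor,\qquad q=n-1-md,\qquad s=m+q,\qquad\delta=\frac{C_1\varepsilon}{s}.$$
The constant $C_1=C_1(d)$ is fixed in Step 2 below, and we take $\varepsilon_0\le1/C_1$. Thus $4m\le q\le5m$ and $\delta\le1/s$. We also fix the absolute constants
$$\beta=10^{-3},\qquad A=300/\beta,\qquad B=24A/\beta.$$
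The state consists of a scalar *clock* $z_0$, *data* subsystems $z_1,\dots,z_m\in\mathbb R^d$, and scalar *reservoirs* $z_{m+1},\dots,z_s$.

Define $L=\lfloor1/(32B\delta)\rfloor$ levels
$$\rho_\ell=\tfrac14+8B\delta\ell\in[\tfrac14,\tfrac12],\qquad \ell=1,\dots,L.$$
Choose a $2\delta$-separated set $\Omega$ of unit vectors in $\mathbb R^d$ whose cardinality $M$ is even and of order $\delta^{1-d}$. For $d=1$ take $\Omega=\{\pm1\}$. Split $\Omega$ into pairs. A *marking* $\chi$ marks exactly one member of each pair, separately for every level $\ell$ and every data subsystem $i$. There are $2^J$ markings, where
$$J=LmM/2,\qquad cS\le J\le CS. \tag{5}$$

A *test* is an element $\omega=(\ell,a)$ of $T=\{1,\dots,L\}\times\Omega^m$. Its entry $a_i$ counts as marked if $\chi$ marks it for $(\ell,i)$. The test is *light* if no entry is marked, and *heavy* if at least $\beta m$ entries are marked.

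For $\omega\in T$ and $\xi\in\{\pm1\}^q$, define a path $y_{\omega,\xi}:[0,1]\to K_0$ by
$$z_0=2^{\tau-1},\qquad z_i=\sqrt{\rho_\ell+\delta(1-\tau)}\;a_i,\qquad z_{m+j}=\sqrt{\rho_\ell+\delta(6+8\tau)}\;\xi_j,$$
where $\tau\in[0,1]$, $1\le i\le m$ and $1\le j\le q$. These paths do not depend on the marking.

**Proposition 5.1.** There is $\Lambda=\Lambda(d)$ with the following property. For every marking $\chi$ and every map $H:\{\pm1\}^q\to\{\pm1\}$ there is $f_{\chi,H}\in F(n,d,\varepsilon,\Lambda)$, with linear gains, such that

- $t\mapsto y_{\omega,\xi}(t)$ is a solution whenever $\omega$ is heavy and $H(\xi)=1$;
- $t\mapsto y_{\omega,\xi}(1-t)$ is a solution whenever $\omega$ is light and $H(\xi)=-1$.

The idea is that marked directions carry a larger value of $V_i$. On a heavy test the data subsystems can therefore drive the reservoirs outward, while on a light test the reservoirs can drive the data subsystems outward.

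**Proof.** *Step 1: the functions $V_i$ and the gains.* Fix a smooth $g:\mathbb R\to[0,B]$, supported in $(-4B,4B)$, with $g'\ge-1/2$ and
$$u+g(u)=A+(B-A)u\qquad\text{for }u\in[0,1].$$
Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Set $V_0(z)=z^2/10$, set $V_i(z)=z^2$ for $i>m$, and for $1\le i\le m$ set
$$V_i(z)=|z|^2+\delta\sum_{\ell}\ \sum_{e\text{ marked for }(\ell,i)}g\Big(\frac{|z|^2-\rho_\ell}{\delta}\Big)\,\varphi\Big(\frac1\delta\Big|\frac z{|z|}-e\Big|\Big).$$
The summands are nonzero on disjoint subsets of $\{1/4<|z|^2<1\}$. Hence, for $i\ge1$,
$$|z|^2\le V_i(z)\le2|z|^2,\qquad DV_i(z)z\ge|z|^2. \tag{6}$$
On $\{|z|\le2\sqrt d\}$ the first derivatives of the $V_i$ are bounded by $C$, and the second derivatives by $C/\delta$.

We will construct $f$ such that $DV_i(z_i)f_i(x)\le b_i(x)$, where
$$b_0=-V_0+\frac1s\sum_{j=1}^sV_j,\qquad b_i=-V_i+\frac{1-\delta}{s-1}\sum_{1\le j\le s,\ j\ne i}V_j+\frac\delta{64}V_0\quad(i\ge1). \tag{7}$$
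This is (2) with linear gains.

*Step 2: these gains imply (A1) and (A2).* Let $\vartheta(r)=\min\{r,2d\}$ and $\Theta(r)=r\vartheta(r)$. Choose
$$\eta_i=c_1\vartheta\quad(i\ge1),\qquad \eta_0=c_1\frac{\delta s}8\vartheta.$$
For small $c_1=c_1(d)$ the normalization in (A1) holds. Distinguishing the cases $r'\le r/2$ and $r'>r/2$ gives
$$\vartheta(r)r'\le\tfrac12\Theta(r)+2\Theta(r').$$
Let $c_1E$ be the left side of (3). Applying the last inequality to the terms that couple $r_0$ with the other variables yields
$$E\le-\frac{1-\delta}{s-1}\sum_{1\le i<j\le s}(\vartheta(r_i)-\vartheta(r_j))(r_i-r_j)-\frac\delta2\sum_{i=1}^s\Theta(r_i)-\frac{\delta s}{32}\Theta(r_0).$$
This is negative for $r\ne0$, which proves (3).

For $x\in K$ we have $r_i=V_i(z_i)\le2d$, so $\vartheta(r_i)=r_i$. Let $\bar r$ be the mean of $r_1,\dots,r_s$. Since $\delta s\le1$,
$$E\le-\frac12\sum_{i=1}^s(r_i-\bar r)^2-\frac{\delta s}2\bar r^2-\frac{\delta s}{32}r_0^2\le-\frac{\delta s}{32}\max_{0\le i\le s}r_i^2.$$
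On $K_0$ some $r_i$ is at least $1/40$. Thus (A2) holds with $C_1=51200/c_1$.

*Step 3: the required solution pieces satisfy $\dot V_i\le b_i$.* For the clock,
$$\dot V_0+V_0\le(1+2\ln2)/10<1/4,$$
while $V_j\ge1/4$ for all $j\ge1$.

For $i\ge1$ write $V_i=\rho_\ell+\delta v_i$ along the path. Then:

- $v_i=1-\tau$ for unmarked data subsystems;
- $v_i=v^{\rm mark}:=A+(B-A)(1-\tau)$ for marked data subsystems;
- $v_i=v^{\rm res}:=6+8\tau$ for reservoirs.

Let $\bar v_i$ be the mean of the $v_j$ over $1\le j\le s$, $j\ne i$. Since $\rho_\ell+\delta\bar v_i\le1$, it suffices to verify
$$\dot v_i\le-v_i+\bar v_i-1. \tag{8}$$
At least half of the terms in $\bar v_i$ belong to reservoirs, so $\bar v_i\ge v^{\rm res}/2\ge3$. This proves (8) for unmarked data subsystems in both directions, because there $\dot v_i\le1$ and $v_i\le1$.

On a light test a reservoir has $\dot v_i=-8$, and the right side of (8) is at least $-v^{\rm res}/2-1\ge-8$.

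On a heavy test, a fraction of at least $(\beta m-1)/(6m)\ge\beta/12$ of the terms in $\bar v_i$ is marked. Hence $\bar v_i\ge\beta v^{\rm mark}/12\ge25$. A reservoir has $\dot v_i=8\le-14+25-1$. A marked data subsystem has $\dot v_i=-(B-A)$, and the right side of (8) is at least
$$-(1-\beta/12)B-1=-B+2A-1\ge-(B-A).$$

*Step 4: extension to $\mathbb R^n$.* Let $Z$ be the union of the required solution pieces, a nonempty compact set. Distances in this step and the next refer to $\|x\|_*=\max_i|z_i|$, which satisfies $\|x\|\le\|x\|_*\le\sqrt d\,\|x\|$.

At $y\in Z$ the prescribed velocity of the $i$th block is $w_i(y)y_i$. If $\xi$ is the sign vector of the reservoirs at $y$, then
$$w_0=H(\xi)\ln2,\qquad w_i=-\frac{H(\xi)\delta}{2|y_i|^2}\ \ (1\le i\le m),\qquad w_i=\frac{4H(\xi)\delta}{|y_i|^2}\ \ (i>m).$$
On $Z$ we have $1/2\le|y_i|\le1$, and points with different $\xi$ are at distance at least $1$. Therefore every $w_i$ is $2$-Lipschitz on $Z$, and $|w_i|\le16\delta$ for $i\ge1$.

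For a constant $\kappa\ge100$, use the extension formula of McShane (1934) to define
$$u_i(x)=\max\Big\{-2,\ \max_{y\in Z}\big(w_i(y)-\kappa\|x-y\|_*\big)\Big\},\qquad f_i(x)=u_i(x)z_i.$$
Then $u_i=w_i$ on $Z$, so the required pieces are solutions. Moreover, $u_i$ is $\kappa$-Lipschitz, takes values in $[-2,1]$, and equals $-2$ outside
$$U=\{x:\operatorname{dist}(x,Z)<3/\kappa\}.$$

We check that $DV_if_i\le b_i$ everywhere. If $u_i(x)=-2$, then $DV_if_i\le-V_i\le b_i$, by (6) for $i\ge1$ and directly for $i=0$.

Otherwise $u_i(x)=w_i(y)-\kappa\Delta$ for some $y\in Z$ with $\Delta=\|x-y\|_*\le3/100$. Then $DV_i(z_i)z_i\ge1/25$. The derivative bounds of Step 1 give
$$|w_i(y)|\,\big|DV_i(z_i)z_i-DV_i(y_i)y_i\big|\le C\Delta,\qquad |b_i(x)-b_i(y)|\le C\Delta,$$
with $C$ independent of $\kappa$. For $i\ge1$, the factor $|w_i|\le16\delta$ compensates for the second derivatives of size $C/\delta$. By Step 3,
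$$DV_i(z_i)f_i(x)\le b_i(y)+C\Delta-\kappa\Delta/25\le b_i(x)+(2C-\kappa/25)\Delta.$$
We fix $\kappa=\kappa(d)\ge\max\{100,50C\}$.

*Step 5: property (A3).* The function $u_i+2$ is bounded by $3$, is $\kappa$-Lipschitz, and vanishes for $\|x\|_*\ge2$. Hence $f$ is $(5+2\kappa)$-Lipschitz for $\|\cdot\|_*$.

Outside $U$ we have $f(x)=-2x$. Consider a solution that visits $U$. Each $z_i$ stays on an open ray, so the sign vector $\xi$ of the reservoirs and $H=H(\xi)$ are constant along it. Put
$$\Delta'=\min\{\kappa\operatorname{dist}(x,Z),2\}.$$
Then $u_1\le16\delta-\Delta'$.

Points of $Z$ with another sign vector are at distance at least $1/2$ from $x$ and do not affect $u_0$. Thus $u_0=H\ln2-\Delta'$ if $\Delta'<1$. If $\Delta'\ge1$, we use $Hu_0\ge-2$. In both cases $Hu_0\ge\ln2-3\Delta'$, and so
$$\frac d{dt}\big(3\ln|z_1|-H\ln|z_0|\big)=3u_1-Hu_0\le48\delta-\ln2\le-\tfrac12.$$
On $U$ we have $|z_0|,|z_1|\in[0.47,1.03]$, so the expression in parentheses varies by less than $4$ there. All visits to $U$ therefore lie in a time interval of length $8$. Since $u_i\le1$, we obtain $\|x(t)\|\le e^{24}e^{-2t}\|x(0)\|$. ∎

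From now on $F=F(n,d,\varepsilon,\Lambda)$, with $\Lambda$ at least the constant in Proposition 5.1.

### 5.2 The case of finitely many bits

For a function $W$ define
$$h_{W,\xi}(\omega)=\mathbf 1\big[W(y_{\omega,\xi}(1))>W(y_{\omega,\xi}(0))\big].$$
Given a marking $\chi$, a function $h:T\to\{0,1\}$ *errs* at $\omega$ if $\omega$ is light and $h(\omega)=0$, or if $\omega$ is heavy and $h(\omega)=1$. We say that $h$ *fits* $\chi$ if it errs at no more than $4^{-m}M^m$ tests.

Let $\Pi$ be the number of distinct patterns $(\omega,\xi)\mapsto h_{W,\xi}(\omega)$ with $W\in\mathcal W$. We will use that a Hamming ball of radius $22\beta J$ in $\{0,1\}^J$ has at most $2^{J/5}$ elements, and that $q\le J/4$ for large $n$.

**Lemma 5.2.** Suppose that $\mathcal W$ serves $F$ and $D(\mathcal W)\le S$. Then

(a) every marking is fitted by some $h_{W,\xi}$ with $W\in\mathcal W$;

(b) $\Pi\ge2^{J/2}$.

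**Proof.** (a) By (4) we have $\varepsilon^{-d}\le2^{(m+1)/2}$. For large $n$ it follows that $L\le2^m$ and, by Sauer's lemma,
$$\log_2(\Pi|T|)\le Cn^2S\le2^m.$$
Fix $\chi$. For a pattern and a light or heavy test $\omega$, consider the *error set* of all $\xi$ for which $h_{W,\xi}$ errs at $\omega$. If $W$ is decreasing for $f_{\chi,H}$, Proposition 5.1 forces $H=1$ on this set when $\omega$ is light, and $H=-1$ when $\omega$ is heavy.

Choose $H$ uniformly at random. It takes the prescribed constant value on a given set of more than $2^m$ elements with probability at most $2^{-2^m-1}$. There are at most $\Pi|T|\le2^{2^m}$ error sets to consider. Hence there is an $H$ for which this happens on none of the error sets with more than $2^m$ elements.

Take $W\in\mathcal W$ decreasing for this $f_{\chi,H}$. All its error sets have at most $2^m$ elements. Averaging over $\xi$, some $h_{W,\xi}$ errs at no more than
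$$LM^m2^{m-q}\le4^{-m}M^m$$
tests.

(b) Suppose that $h$ fits both $\chi$ and $\chi'$. Fix a level $\ell$, and choose $a$ uniformly among the $2^{-m}M^m$ tests at this level that are light for $\chi$. With probability at least $1-2^{1-m}$, the function $h$ errs there for neither marking. In that case $h(\ell,a)=1$, and the test is not heavy for $\chi'$.

The expected fraction of entries marked by $\chi'$ is therefore at most $\beta+2^{1-m}\le2\beta$. This expectation equals the fraction of pairs at level $\ell$ on which $\chi$ and $\chi'$ differ. Hence $h$ fits at most $2^{J/5}$ markings. By (a), $\Pi\,2^q2^{J/5}\ge2^J$, which gives (b). ∎

**Theorem 5.3.** Under (4), the smallest set $\mathcal W$ that serves $F$ satisfies
$$c\,n^{d+1}\varepsilon^{-d}\le\log_2|\mathcal W|\le C\,n^{d+1}\varepsilon^{-d}.$$

**Proof.** The upper bound is Proposition 3.2. For the lower bound we may assume $\log_2|\mathcal W|\le S$. Then $D(\mathcal W)\le S$, and $|\mathcal W|\ge\Pi\ge2^{J/2}$. Now use (5). ∎

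### 5.3 The case of real weights

A real weight can carry many bits, so Theorem 5.3 does not bound the size of a network. Combining Lemma 5.2(b) with Sauer's lemma loses a factor of at least $n$, because $\log|T|$ is at least of order $n$. For $d\ge2$ we avoid this loss. We show that most of the marking can be recovered from a few coarse averages of a fitting function, taken with respect to measures that are cheap to describe.

**Theorem 5.4.** Assume (4) and let $\mathcal W$ be any set of functions that serves $F$. Then
$$D(\mathcal W)\ge c\,\frac{n^{d+1}\varepsilon^{-d}}{\log(n/\varepsilon)}\quad\text{if }d\ge2,\qquad\qquad D(\mathcal W)\ge c\,\frac n\varepsilon\quad\text{if }d=1.$$

**Proof.** We may assume $D:=D(\mathcal W)\le S$. If $d=1$, then $|T|2^q\le2^{7m}$. Lemma 5.2(b) and Sauer's lemma give $J/2\le(7m+1)D$, as claimed.

Let $d\ge2$. Then $M\ge c/\delta\ge cm/\varepsilon$, so $M/m$ is as large as we wish if $\varepsilon_0$ is small. Fix a marking $\chi$ and a function $h=h_{W,\xi}$ that fits it. In Steps 1 and 2 we fix a level and regard $h$ as a function on $\Omega^m$.

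*Step 1: a product measure that reveals the marking.* Consider densities $p_i:\Omega\to[0,2]$ with $\sum_ep_i(e)=M$. Put $\mu_i=p_i/M$ and $\mu=\mu_1\otimes\dots\otimes\mu_m$. Choose $p_1,\dots,p_m$ to maximize
$$\Phi=\mathbb E_\mu h+\frac1{4mM}\sum_{i=1}^m\sum_{e\in\Omega}\sqrt{p_i(e)}.$$
The second term lies in $[0,1/4]$. Every admissible $\mu$ has density at most $2^m$ with respect to the uniform measure, so it gives mass at most $2^{-m}$ to the errors of $h$.

The uniform measure on the light tests is admissible. Hence the maximizer satisfies $\mathbb E_\mu h\ge3/4-2^{-m}$, and the heavy tests have $\mu$-measure at most $1/4+2^{1-m}<1/2$.

Let $\pi_i$ be the $\mu_i$-measure of the marked directions. The number of marked entries is a sum of independent indicators with mean $\sum_i\pi_i$. If this mean were at least $2\beta m$, Chebyshev's inequality would give the heavy tests measure at least $1-2/(\beta m)>1/2$. Therefore
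$$\sum_i\pi_i<2\beta m.$$

Consider a pair in subsystem $i$, with unmarked member $e$ and marked member $e'$. Call it *clear* if $p_i(e)\ge1$ and $p_i(e')\le1/4$. We have
$$\sum_{e\text{ unmarked}}(2-p_i(e))=\pi_iM=\sum_{e'\text{ marked}}p_i(e').$$
Thus at most $5\pi_iM$ pairs in subsystem $i$ are not clear, and at most $10\beta mM$ in all subsystems together.

Let $G_i(e)$ be the $\mu$-expectation of $h$ with its $i$th argument replaced by $e$. For a clear pair, moving a little mass from $e$ to $e'$ is admissible and cannot increase $\Phi$. This forces $p_i(e')>0$, since the square root has infinite slope at $0$. It also gives
$$G_i(e)-G_i(e')\ge\frac1{8m}\Big(\frac1{\sqrt{p_i(e')}}-\frac1{\sqrt{p_i(e)}}\Big)\ge\frac1{16m\sqrt{p_i(e')}}. \tag{9}$$

*Step 2: replacing $\mu$ by a measure with a short description.* Let $k=\lceil8192\,m/\beta\rceil$. Draw $k$ samples from each $\mu_j$, all independently. Let $\hat\mu_j$ be the empirical measures, and define $\hat G_i$ like $G_i$, with $\hat\mu=\bigotimes_j\hat\mu_j$ in place of $\mu$.

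On the support of $\mu$, write the Hoeffding (1948) decomposition
$$h=\sum_{I\subset\{1,\dots,m\}}h_I.$$
Here $h_I$ depends only on the variables in $I$ and has mean zero in each of them, and $\sum_I\|h_I\|_{L^2(\mu)}^2\le1$. For $e$ in the support of $\mu_i$ we obtain
$$\hat G_i(e)-G_i(e)=c_i+R_i(e).$$
The number $c_i$ does not depend on $e$. The function $R_i(e)$ is the sum, over $I\ni i$ with $|I|\ge2$, of the $\hat\mu$-averages of $h_I$ with $i$th argument $e$.

Each such average has $k^{|I|-1}$ terms. Any two distinct terms, for the same or different $I$, are uncorrelated, because some sample occurs in only one of them. Consequently
$$\mathbb E\sum_i\|R_i\|^2_{L^2(\mu_i)}=\sum_{|I|\ge2}|I|\,k^{1-|I|}\|h_I\|^2_{L^2(\mu)}\le\frac2k.$$
Fix samples for which $\sum_{i,e}p_i(e)R_i(e)^2\le2M/k$. Then
$$\sqrt{p_i(e)}\,|R_i(e)|\le\frac1{64m}$$
for all but at most $8192\,m^2M/k\le\beta mM$ of the indices $(i,e)$. If this bound holds for both members of a clear pair, (9) gives
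$$\hat G_i(e)-\hat G_i(e')\ge\frac3{64m\sqrt{p_i(e')}}-\frac1{64m}\ge\frac1{16m}. \tag{10}$$
So (10) holds for all but at most $11\beta mM$ pairs at this level.

The measure $\hat\mu_i$ is determined by a multiset of $k$ elements of $\Omega$. For sufficiently large $M/m$, the number of these multisets is at most
$$\binom{M+k-1}{k}\le2^{\beta M}.$$

*Step 3: counting.* Carry out Steps 1 and 2 at every level. Then (10) holds for all but at most $22\beta J$ of the $J$ pairs. The collection of all empirical measures has at most $2^{\beta MmL}=2^{2\beta J}$ possible values.

Fix this collection and $\xi$. Each of the $2J$ numbers $\hat G_i(e)$, taken over all levels, is the integral of $h$ against a probability measure on $T$ that depends only on the collection. Let $\nu$ be the average of these $2J$ measures.

The class $\{h_{W,\xi}:W\in\mathcal W\}$ has VC dimension at most $D$. By Haussler's bound, it is covered by at most $e(D+1)(400eJm)^D$ balls of radius $1/(200Jm)$ in $L^1(\nu)$. Fix one such cover. Replacing $h$ by the center of a ball that contains it changes each $\hat G_i(e)$ by at most $1/(100m)$.

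In every pair, guess that the marked member is the one for which the center gives the smaller value. The guess is correct whenever (10) holds. Thus $\chi$ is determined by the empirical measures, the vector $\xi$, the ball, and the set of at most $22\beta J$ wrong guesses. It follows that
$$2^J\le2^{2\beta J}\cdot2^q\cdot e(D+1)(400eJm)^D\cdot2^{J/5}.$$
Since $q\le J/4$ and $m\le J$, this gives $D\ge cJ/\log J$. The claim follows from (5). ∎

**Corollary 5.5.** Let $d\ge2$, assume (4), and let $\sigma$ be as in Theorem 4.1(a). If the networks of size at most $P$ and depth at most $\lambda$ serve $F$, then
$$P\ge c\,\frac{n^{d+1}\varepsilon^{-d}}{\lambda^2\log^2(n/\varepsilon)}.$$
In particular, with the smooth nonpolynomial activation $\sigma(u)=1/(1+u^2)$, the architecture of Grüne (2020, Theorem 5.2) needs at least $c\,n^{d+1}\varepsilon^{-d}/\log^2(n/\varepsilon)$ neurons to serve $F$.

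**Proof.** We may assume $P\le S$, so that $\log P\le C\log(n/\varepsilon)$. Combine Theorems 4.1(a) and 5.4. For the last statement use $P\le C(n^2+N)$ and $n^2=o(S/\log^2(n/\varepsilon))$. ∎

**Corollary 5.6.** Let $\sigma$ be as in Theorem 4.1(b). For every large $n$ there is a system on $\mathbb R^n$ with the following properties.

- It satisfies the small-gain condition with scalar subsystems and linear gains.
- It satisfies (A3) with an absolute constant $\Lambda$.
- Every network with activation $\sigma$, of any depth, that is a Lyapunov function for it on $K$ has size at least $c\,2^{n/40}$.

**Proof.** Take $d=1$ and $\varepsilon=2^{-n/10}$. The proof of Theorem 5.4 uses only the systems $f_{\chi,H}$, which have the first two properties. If the networks of size at most $P$ serve all of them, then $CP^4\ge cn2^{n/10}$. ∎

## 6. Discussion

(i) The exponent $d+1$ has a direct interpretation. In our examples, a number of subsystems proportional to $n$ share the margin $\varepsilon$. Each must be resolved on the scale $\varepsilon/n$, at a cost of $(n/\varepsilon)^d$ bits. The division of the error in Grüne's proof thus reflects a real feature of the class. All our systems have the same decomposition, so knowing the subsystems does not lower the cost.

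(ii) Corollary 5.6 does not contradict the upper bound, which concerns approximation to a fixed accuracy. It shows that the accuracy needed to obtain a decreasing function cannot be bounded in terms of $d$ and the Lipschitz and stability constants.

(iii) Some restriction on the activation is necessary for real weights. Maiorov and Pinkus (1999) constructed an analytic activation for which networks of a size depending only on $n$ are dense in $C(K)$. For $\tanh$ and real weights, our results give only the fourth root of the bounds in Theorem 5.4. If weights and biases have $b$ bits, however, Theorem 5.3 gives $P(b+\log P)\ge cS$ for every activation and every depth.

(iv) For scalar subsystems the bit complexity is $\Theta(n^2/\varepsilon)$, but Theorem 5.4 gives only $n/\varepsilon$. Its sampling step needs many more directions than data subsystems, and the real line has two. We leave this factor $n$ open.

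(v) Our vector fields are Lipschitz and densely coupled, and they can have exponentially long descriptions. The upper bound covers all such systems. We make no claim about sparse couplings or vector fields given by short formulas.

## 7. Conclusion

For fixed subsystem dimension $d$ and in the range (4), $\Theta(n^{d+1}\varepsilon^{-d})$ bits are needed and suffice to store a decreasing function for every small-gain system with margin $\varepsilon$. Neither the choice of the Lyapunov function nor uniform exponential stability reduces this cost. For $d\ge2$, real weights in piecewise polynomial or rational networks of fixed depth save at most a squared logarithm. A polynomial storage bound under a small-gain condition therefore requires a quantitative assumption, such as a margin that is at least inverse polynomial in $n$.
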